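# Using Sampled Cutting Planes to Separate Data Size from Accuracy in Projection-Free Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the average of $n$ convex losses over a convex set in $\mathbb R^p$ that is accessed by linear minimization. Known methods that reduce the dependence on $n$ rely on smoothness or on proximal oracles. We show that neither is needed when $n\ge p$. For arbitrary Lipschitz convex losses in the Euclidean norm, an $\varepsilon$-optimal solution can be found with $\tilde O(n+\sqrt p/\varepsilon)$ subgradient evaluations of individual losses. The previous bounds were $O(1/\varepsilon^2)$ and $\tilde O(np)$, or $\tilde O(n+\sqrt n/\varepsilon)$ with a proximal oracle. For convex losses whose Hessians are Lipschitz in an arbitrary norm, the same method uses $\tilde O(n+n^{2/3}(p/\varepsilon)^{1/3})$ evaluations, compared with $O(n/\sqrt\varepsilon)$ for the Frank-Wolfe method of Xiong and Freund. The number of linear minimizations is at most $\tilde O(p^3)$. Up to logarithms, our evaluation bounds are optimal among zero-respecting methods, and the accuracy reached with nearly $n$ evaluations is optimal among all randomized methods.

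## 1. Introduction

We study the constrained Empirical Risk Minimization (ERM) problem

$$
\text{ERM:}\qquad \min_{x\in\mathcal C}\ F(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1.1}
$$

in which $f_i$ is the loss on observation $i$ and $\mathcal C\subset\mathbb R^p$. We are mainly concerned with the case $n\ge p$. Fix a norm $\|\cdot\|$ on $\mathbb R^p$, with dual norm $\|\cdot\|_*$. The following assumption is in force throughout.

**Assumption 1.1.**

1. The set $\mathcal C$ is compact and convex. We know a point $x^0\in\mathcal C$ and a bound $D>0$ on its diameter.
2. A Linear Minimization Oracle (LMO) returns a point of $\arg\min_{s\in\mathcal C}\langle g,s\rangle$ for any given $g$.
3. Each $f_i:\mathbb R^p\to\mathbb R$ is convex. An *evaluation* of $f_i$ at $x\in\mathcal C$ returns $f_i(x)$ and a subgradient $g_i(x)$ with $\|g_i(x)\|_*\le G$.

The losses need not be differentiable. Only for the smooth case do we add the second-order condition used by Xiong and Freund [26].

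**Assumption 1.2.** Each $f_i$ is twice differentiable, and an evaluation also returns its Hessian. For all $x,y\in\mathcal C$ we have $\|\nabla^2f_i(x)\|\le L$ and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\hat L\|x-y\|$.

### 1.1. Examples of loss functions

**Structured prediction.** The structured hinge loss is a maximum of affine functions indexed by all possible labelings. It satisfies Assumption 1.1. One evaluation solves a combinatorial inference problem, and a proximal step can require many such solves.

**Two-stage stochastic programming.** Here $f_i(x)$ is the optimal recourse cost in scenario $i$. Under complete linear recourse with finite costs it is convex and Lipschitz. One evaluation solves a linear program.

**Logistic and softmax losses.** With bounded features, these satisfy both assumptions.

### 1.2. Motivation and literature review

In this discussion the Lipschitz constants and the diameter are treated as constants.

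The standard Frank-Wolfe method [12] uses $O(n/\varepsilon)$ evaluations on smooth losses. Xiong and Freund [26] asked whether projection-free methods can remove or reduce this dependence on $n$. Their method TUFW replaces gradients by Taylor approximations and needs $O(n/\sqrt\varepsilon)$ evaluations and $O(1/\varepsilon)$ LMO calls, in any norm.

More is known for smooth losses in the Euclidean norm. Accelerated variance reduction needs $\tilde O(n+\sqrt{n/\varepsilon})$ gradients [14]. With Lipschitz Hessians, Tsedenov and Kovalev [24] obtained $\tilde O(n+n^{6/7}\varepsilon^{-2/7})$ evaluations. Zhang, Chen, Li and Zhang [27] improved this to $\tilde O(n+n^{5/7}\varepsilon^{-2/7})$ for individually convex and smooth losses, and proved a matching lower bound for zero-respecting methods.

For nonsmooth losses accessed by subgradients, the best general bounds we know of are classical. The stochastic subgradient method needs $O(1/\varepsilon^2)$ evaluations [19]. The center-of-gravity method [15, 21] needs $\tilde O(np)$. Woodworth and Srebro [25] showed that $\tilde O(n+\sqrt n/\varepsilon)$ calls suffice with proximal oracles, and proved a matching lower bound at high accuracy in dimension much larger than $n$. Dong et al. [7] obtained $\tilde O(\sum_i p_i)$ evaluations when $f_i$ involves only $p_i$ coordinates, which is again $np$ for general losses. This leads to our question:

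> *When there are more observations than variables, what accuracy can be reached in a few passes over the data, and is smoothness needed to reach it?*

Our method draws on several known ideas. Keeping one lower model per loss comes from incremental bundle methods [8] and from MISO and Finito [17, 5]. Optimizing through annealed Gibbs distributions follows Kalai and Vempala [13]. Regularized Gibbs distributions at our temperature appear in private ERM [9]. The outer loop is the contraction scheme of Doikov and Nesterov [6], analyzed by the telescoping argument for exponential weights [4]. The new step is to show that a small random batch of cuts makes as much progress as a full cutting plane.

### 1.3. Contributions

- We give a projection-free method, SCUT, that needs $\tilde O(n+GD\sqrt p/\varepsilon)$ evaluations for nonsmooth convex losses in the Euclidean, $\ell_1$ or nuclear norm. It needs $\tilde O(n+GDp/\varepsilon)$ in every norm.
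- With a known $\lambda$-strongly convex regularizer, the bound becomes $\tilde O(n+G\sqrt{p/(\lambda\varepsilon)})$.
- Under Assumption 1.2, it becomes $\tilde O(n+n^{2/3}(p\hat LD^3/\varepsilon)^{1/3})$ in every norm.
- We prove matching lower bounds for zero-respecting methods in the Euclidean nonsmooth, regularized and smooth cases. For arbitrary randomized methods the bounds match when the number of passes is polylogarithmic.

These results count oracle calls. Between calls SCUT integrates log-concave densities exactly, as the center-of-gravity method does. Such integrals can be approximated by random walks [16], but we prove no bound on flops. Unlike [26], we need every $f_i$ to be convex. Our LMO bound improves on their $O(1/\varepsilon)$ only when $1/\varepsilon$ exceeds a polynomial in $p$.

### 1.4. Outline

Section 2 presents the method and its basic guarantee. Section 3 treats nonsmooth losses, and Section 4 treats losses with smooth second derivatives. Section 5 contains the lower bounds.

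### 1.5. Notation

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Matrices carry the operator norm from $\|\cdot\|$ to $\|\cdot\|_*$. Lipschitz continuity and strong convexity refer to $\|\cdot\|$. We set

$$
\mathbb B:=\{y:\|y-x^0\|\le2D\},\qquad \operatorname{osc}(\Psi):=\max_{\mathbb B}\Psi-\min_{\mathbb B}\Psi ,
$$

and let $\mathcal C_\delta$ be the set of points within distance $\delta$ of $\mathcal C$. The symbol $\tilde O$ hides powers of logarithms of the problem parameters.

We allow a known convex regularizer $\psi:\mathbb R^p\to\mathbb R$, which is zero unless stated otherwise. The point $x^\star$ minimizes $F+\psi$ on $\mathcal C$, and $\operatorname{gap}(x):=(F+\psi)(x)-(F+\psi)(x^\star)$.

## 2. A Projection-Free Method with Sampled Cuts (SCUT)

The method learns about $\mathcal C$ only through the following routine. It is a form of the classical equivalence of optimization and separation [10]; see [18] for recent work on related LMO methods.

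**Proposition 2.1.** *Let $0<\delta\le D$. There is a routine $\mathrm{Separate}$ that, given $y\in\mathbb B$, makes $O(p\ln(6D/\delta))$ LMO calls and returns one of the following:*

1. *a point $x\in\mathcal C$ with $\|x-y\|\le2\delta$;*
2. *a vector $u\ne0$ with $\langle u,z-y\rangle\le0$ for all $z\in\mathcal C_\delta$.*

SCUT has two scalar parameters, an inverse temperature $\beta>0$ and a crude size bound $V>0$. They determine

$$
\rho:=2+\beta V,\quad \delta:=\frac{D}{8\rho},\quad N:=\lceil8n\ln\rho\rceil,\quad J:=\lceil\log_2\rho\rceil,\quad \Lambda:=2+p\ln(16\rho^2).
$$

Its basic unit is a *stage*, which works on a function $P+\sum_i\varphi_i$. The convex function $P$ is known, while the convex functions $\varphi_i$ are accessed by evaluations. A *cut* of $\varphi_i$ at $x$ is the affine function given by the value and subgradient returned there. The stage maintains convex models with $m_i\le\varphi_i$ on $\mathcal C$, and a compact convex set $Q$ with $\mathcal C_\delta\subset Q\subset\mathbb B$. We write $M:=\sum_i m_i$ and $\varphi:=\sum_i\varphi_i$.

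**Algorithm 2.1 (Stage at inverse temperature $b$).**

Set $v\leftarrow x^0$, with no batch open. Repeat steps 1–4 a total of $N$ times, and then return $v$.

1. **If no batch is open, center.** Let $\mu$ be the distribution on $Q$ with density proportional to $e^{-b(P+M)}$, and let $\bar x$ be its mean. Call $\mathrm{Separate}(\bar x)$.
   - If it returns $u$, set $Q\leftarrow Q\cap\{z:\langle u,z-\bar x\rangle\le0\}$ and repeat this step.
   - If it returns $x$, open a batch $I\leftarrow\emptyset$ with query point $x$.
2. **Sample.** Draw $i$ uniformly from $[n]$ and obtain the cut $\ell_i$ of $\varphi_i$ at $x$. Set $\eta_i:=(\mathbb E_\mu[\ell_i-m_i])_+$ and $I\leftarrow I\cup\{i\}$.
3. **Average.** Set $v\leftarrow v+(x-v)/(8n)$.
4. **Update the models.** If $\sigma:=b\sum_{i\in I}\eta_i\ge1$, set $m_i\leftarrow\max\{m_i,\ell_i\}$ for all $i\in I$ and close the batch.

Closing a batch reduces $\int_Qe^{-b(P+M)}$ by a constant factor, just as a central cut reduces volume. If the models underestimate $\varphi$ by about $p/b$ or more, a constant amount of progress costs about $n/p$ samples on average. Hence the $\tilde O(p)$ steps of a cutting-plane method cost only $\tilde O(n)$ evaluations in total.

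**Algorithm 2.2 (SCUT).**

The input consists of $\beta$, $V$, weights $a_1,\dots,a_K>0$, and a continuous convex function $P_0\ge0$ on $\mathbb B$. Set $Q\leftarrow\mathbb B$, $A_k:=a_1+\dots+a_k$, $A_0:=0$ and $\gamma_k:=a_k/A_k$. For $k=1,\dots,K$:

1. **Contract.** Define
$$\varphi_i(v):=A_kf_i\big(x^{k-1}+\gamma_k(v-x^{k-1})\big)-A_{k-1}f_i(x^{k-1}),\qquad P:=P_{k-1}+na_k\psi .$$
2. **Initialize the models.** Evaluate every $f_i$ at $x^{k-1}$, and use a **Rule** to form the models $m_i$.
3. **Anneal.** Run one stage at each of $b=2^{-J}\beta,\dots,\beta/2,\beta$, carrying over the models and $Q$. Let $v^k$ be the output of the last stage.
4. **Update.** Set $P_k:=P+M$ and $x^k:=x^{k-1}+\gamma_k(v^k-x^{k-1})$.

Return $x^K$.

One evaluation of $\varphi_i$ costs one evaluation of $f_i$. All iterates and evaluation points are convex combinations of $x^0$ and LMO answers. Sections 3 and 4 specify the Rule and the parameters so that the following conditions hold.

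**Definition 2.2.** The parameters are *admissible* if in every iteration the initial models are convex and continuous and satisfy both of the following.

- **(a)** The functions $P$ and $na_k\psi$ have oscillation at most $V$. Every initial model and every cut has oscillation at most $V/n$. Also $0\le\varphi_i-m_i\le V/n$ on $\mathcal C$.
- **(b)** One of these alternatives holds:
  - **(b1)** for some $\Gamma>0$, all initial models and cuts are $\Gamma$-Lipschitz and $P$ is $4\beta\Gamma^2$-strongly convex;
  - **(b2)** $\varphi_i-m_i\le1/(2\beta)$ on $\mathcal C$ for all $i$.

These properties persist when a model is replaced by its maximum with a cut.

**Proposition 2.3.** *With admissible parameters, SCUT makes $O(nK\ln^2\rho)$ evaluations and an expected $O(Kp^2\ln^3\rho)$ LMO calls, and*

$$
\mathbb E[\operatorname{gap}(x^K)]\le\frac1{nA_K}\Big(P_0(x^\star)+\frac{\Lambda+5K}{\beta}\Big). \tag{2.1}
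$$

The dimension-dependent term $\Lambda$ is paid once for the whole run, and not once per iteration.

### 2.1. Proofs of results

We use two standard facts. The first extends Grünbaum's inequality [11].

**Lemma 2.4.** *Let $\mu$ have density proportional to $e^{-U}$ on a convex body, with $U$ convex and continuous.*

1. *If $h$ is concave and continuous, then $\mu(h\ge\mathbb E_\mu h)\ge1/e$.*
2. *If $U$ is $s$-strongly convex and $h$ is $\tau$-Lipschitz, then $\mathbb E_\mu e^{h-\mathbb E_\mu h}\le e^{\tau^2/(2s)}$.*

*Proof.* The function $T(t):=\mu(h\ge t)$ is log-concave by Prékopa's theorem. Moreover $\mu(T(h)\le u)\le u$ for $u\in[0,1]$. Jensen's inequality gives $\ln T(\mathbb E_\mu h)\ge\mathbb E_\mu\ln T(h)\ge\int_0^1\ln u\,du=-1$.

Part 2 follows by Herbst's argument from the inequality $\operatorname{Ent}_\mu(f^2)\le\frac2s\mathbb E_\mu\|\nabla f\|_*^2$ of Bobkov and Ledoux [1], which holds for every norm. ∎

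*Proof of Proposition 2.1.* Let $U_1$ be the dual unit ball. For $j=1,\dots,\lceil3p\ln(6D/\delta)\rceil$, let $u_j$ be the centroid of $U_j$, and use the LMO to find a maximizer $s_j$ of $\langle u_j,\cdot\rangle$ on $\mathcal C$. If $\langle u_j,y-s_j\rangle\ge\delta$, return $u_j$, which satisfies alternative 2. If $s_j=y$, return $s_j$. Otherwise set

$$U_{j+1}:=U_j\cap\{u:\langle u-u_j,y-s_j\rangle\ge0\}.$$

If the loop ends, return a point of $\operatorname{conv}\{s_j\}$ nearest to $y$.

Suppose that this point is farther than $2\delta$ from $y$. Then some $u^*\in U_1$ has $\langle u^*,y-s_j\rangle>2\delta$ for all $j$. Put $t:=\delta/(6D)$. Since $\|y-s_j\|\le3D$, every $u\in(1-t)u^*+tU_1$ satisfies $\langle u,y-s_j\rangle>\delta$. This set therefore survives every cut, and its volume is $t^p\operatorname{vol}U_1$. But by Lemma 2.4 each cut multiplies the volume by at most $1-1/e<e^{-1/3}$, a contradiction. ∎

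From now on the parameters are admissible and $0<b\le\beta$. Our potential is the soft minimum

$$
S_b(\Psi,Q):=-\frac1b\ln\Big(\frac1{\operatorname{vol}\mathbb B}\int_Qe^{-b\Psi}\Big).
$$

It does not decrease when $\Psi$ grows or $Q$ shrinks.

**Lemma 2.5.** *Let $\Psi$ and $\Psi'$ be continuous and convex on $\mathbb B$, and let $Q$ be compact and convex with $\mathcal C_\delta\subset Q\subset\mathbb B$.*

1. *If $x\in\mathcal C$ and $\|y-x\|\le2\delta$, then $|\Psi(y)-\Psi(x)|\le\operatorname{osc}(\Psi)/(4\rho)$.*
2. *If $\operatorname{osc}(\Psi)\le2V$, then $\min_Q\Psi\le S_b(\Psi,Q)\le\min_Q\Psi+\Lambda/b$.*
3. *If $\mu$ has density proportional to $e^{-b(\Psi'+\Psi)}$ on $Q$, then $\mathbb E_\mu\Psi\le S_b(\Psi'+\Psi,Q)-S_b(\Psi',Q)$.*

*Proof.* The ball of radius $D$ about $x$ lies in $\mathbb B$. Convexity along the line through $x$ and $y$ gives $|\Psi(y)-\Psi(x)|\le\operatorname{osc}(\Psi)\|y-x\|/D$, which proves part 1.

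The lower bound in part 2 is immediate. For the upper bound, shrink $Q$ by the factor $1/\rho$ toward a minimizer of $\Psi$. On the resulting set, $\Psi\le\min_Q\Psi+2/b$. Since $Q$ contains a ball of radius $\delta$, this set has volume at least $(16\rho^2)^{-p}\operatorname{vol}\mathbb B$.

The right side of part 3 equals $b^{-1}\ln\mathbb E_\mu e^{b\Psi}$, so part 3 is Jensen's inequality. ∎

**Lemma 2.6.** *Each cut of $Q$ increases $bS_b(P+M,Q)$ by at least $1/8$. Closing a batch increases it by at least $\sigma/8$.*

*Proof.* A cut of $Q$ passes through the mean of $\mu$. It removes mass at least $1/e$, which proves the first claim.

Now consider the closing of a batch, and let $H\ge0$ be the resulting increase in $M$. We must show that $\mathbb E_\mu e^{-bH}\le e^{-\sigma/8}$. Let $j$ be the last index drawn, so that $1\le\sigma<1+b\eta_j$.

*Case 1: $b\eta_j\le1$.* The function $h:=\sum_{i\in I,\,\eta_i>0}(\ell_i-m_i)$ is concave. It satisfies $h\le H$ and $b\,\mathbb E_\mu h=\sigma\ge1$. By Lemma 2.4, $\mu(bH\ge1)\ge1/e$. Since $\sigma<2$,

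$$
\mathbb E_\mu e^{-bH}\le1-\tfrac1e\big(1-\tfrac1e\big)\le e^{-1/4}\le e^{-\sigma/8}.
$$

*Case 2: $b\eta_j>1$.* Under (b2), concavity and Lemma 2.5(1) would give

$$
\mathbb E_\mu[\ell_j-m_j]\le(\ell_j-m_j)(\bar x)\le(\varphi_j-m_j)(x)+\frac{2V}{4\rho n}\le\frac1\beta .
$$

So (b1) holds. Then $b(\ell_j-m_j)$ is $2b\Gamma$-Lipschitz, and $b(P+M)$ is $4b\beta\Gamma^2$-strongly convex. Using $H\ge\ell_j-m_j$ and Lemma 2.4(2),

$$
\mathbb E_\mu e^{-bH}\le e^{-b\eta_j+1/2}\le e^{-b\eta_j/2}\le e^{-\sigma/4}. \qquad ∎
$$

In particular, every centering step terminates, because the potential is bounded above.

**Lemma 2.7.** *Write $P=P'+P''$ with both terms continuous and convex and $\operatorname{osc}(P'')\le V$. Suppose that a stage starts from $(M^-,Q^-)$, ends with $(M^+,Q^+)$ and returns $v$. Then, conditionally on the past,*

$$
\mathbb E[\varphi(v)+P''(v)]\le\mathbb E\,S_b(P+M^+,Q^+)-S_b(P',Q^-)+\frac5b . \tag{2.2}
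$$

*Proof.* Put $\Phi:=\varphi+P''$ and $\theta:=1/(8n)$. Consider the quantity

$$
W:=b\big[S_b(P+M,Q)-S_b(P',Q^-)\big]+\sigma/8,
$$

where $\sigma<1$ is the sum for the open batch, taken to be zero if there is none. For $0\le t<N$, let $W_t$, $x_t$ and $v_t$ be the values of $W$, $x$ and $v$ just before draw $t+1$. Let $W_N$ and $v_N$ be the final values.

Fix the history before a draw. The number $\eta_i$ is then determined for every $i$, whether or not it is computed. By Lemma 2.5(1),

$$
b\sum_{i=1}^n\eta_i\ge b\sum_{i=1}^n\ell_i(\bar x)-b\,\mathbb E_\mu M\ge b\varphi(x_t)-b\,\mathbb E_\mu M-\tfrac14 .
$$

Lemma 2.5(3) gives $b\,\mathbb E_\mu[M+P'']\le W_t$. Also $b\,\mathbb E_\mu P''\ge bP''(\bar x)\ge bP''(x_t)-\frac14$. Therefore

$$
b\sum_{i=1}^n\eta_i\ge b\Phi(x_t)-W_t-\tfrac12 .
$$

The indices already in $I$ contribute less than $1$ to the left side. By Lemma 2.6, drawing an index $i\notin I$ increases $W$ by at least $b\eta_i/8$, whether or not the batch closes. Hence

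$$
\mathbb E[W_{t+1}\mid\text{history}]\ge(1-\theta)W_t+\theta\big(b\Phi(x_t)-\tfrac32\big).
$$

Put $Y_t:=b\Phi(v_t)-W_t-\frac32$. Since $v_{t+1}=(1-\theta)v_t+\theta x_t$ and $\Phi$ is convex, $\mathbb EY_{t+1}\le(1-\theta)\mathbb EY_t$.

By condition (a),

$$W_0\ge b\min_{\mathbb B}(M^-+P'')\ge b\Phi(x^0)-3bV .$$

Thus $\mathbb EY_N\le3bVe^{-\theta N}\le3$. Removing the term $\sigma/8\le1/8$ from $W_N$ gives (2.2). ∎

*Proof of Proposition 2.3.* Let $\varphi^k$ denote $\varphi$ in iteration $k$. Let $Q_k$ be the set $Q$ at the end of that iteration, with $Q_0=\mathbb B$. Apply (2.2) to the last stage, with $P'=P_{k-1}$ and $P''=na_k\psi$. Since $Q^-\subset Q_{k-1}$,

$$
\mathbb E[\varphi^k(v^k)+na_k\psi(v^k)]\le\mathbb E\big[S_\beta(P_k,Q_k)-S_\beta(P_{k-1},Q_{k-1})\big]+5/\beta .
$$

We sum over $k$. On the left, $\sum_k\varphi^k(v^k)=nA_KF(x^K)$ and $\sum_ka_k\psi(v^k)\ge A_K\psi(x^K)$. On the right, $S_\beta(P_0,\mathbb B)\ge0$. Lemma 2.5(2) now gives

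$$
nA_K\,\mathbb E[(F+\psi)(x^K)]\le\mathbb E\,P_K(x^\star)+(\Lambda+5K)/\beta .
$$

In iteration $k$, convexity of $f_i$ gives $m_i\le\varphi_i\le a_kf_i$ on $\mathcal C$. Hence $P_K(x^\star)\le P_0(x^\star)+nA_K(F+\psi)(x^\star)$, which proves (2.1).

The number of evaluations is $K(n+(J+1)N)$.

It remains to count calls to $\mathrm{Separate}$. Each call either cuts $Q$ or opens a batch, and all batches in a stage except possibly the last are closed. By Lemma 2.6, a stage makes at most $1+8b(S^+-S^-)$ calls, where $S^\pm:=S_b(P+M^\pm,Q^\pm)$.

Fix an iteration, condition on its start, and put $\mathrm{OPT}:=\min_{\mathcal C}(P+\varphi)$. Lemma 2.5(2), and (2.2) with $P'=0$, give

$$
S^+\le\mathrm{OPT}+\Lambda/b,\qquad \mathbb ES^+\ge\mathrm{OPT}-5/b . \tag{2.3}
$$

In the first stage, $S^-\ge\mathrm{OPT}-3V\ge\mathrm{OPT}-3/b$. Every later stage follows a stage at inverse temperature $2b$. Lemma 2.5(2) and the second bound in (2.3) for that stage give

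$$
\mathbb ES^-\ge\mathbb E\min_{Q^-}(P+M^-)\ge\mathrm{OPT}-\frac{\Lambda+5}{2b}.
$$

So each of the $K(J+1)$ stages makes $O(\Lambda)$ calls in expectation. Proposition 2.1 completes the proof. ∎

## 3. Convergence Guarantees for Nonsmooth Loss Functions

Here the initial models are tangent planes.

**Definition 3.1 (Rule-L).** With $x=x^{k-1}$, set $m_i(v):=a_k\big(f_i(x)+\langle g_i(x),v-x\rangle\big)$.

Let $\omega:\mathbb B\to[0,\Theta]$ be continuous and $1$-strongly convex. In the Euclidean norm we can take $\Theta=2D^2$. In the $\ell_1$ and nuclear norms we can take $\Theta=O(D^2\ln 2p)$ [20]. In every norm, John's theorem gives $\Theta=2pD^2$.

**Theorem 3.2.** *Suppose that Assumption 1.1 holds and $1\le K\le p$. Run SCUT with Rule-L and*

$$a_k=1,\qquad \beta=\frac1G\sqrt{\frac p\Theta},\qquad P_0=4\beta G^2\omega,\qquad V=4G\sqrt{p\Theta}+4nKGD .$$

*Then it makes $O(nK\ln^2(2np))$ evaluations and an expected $O(Kp^2\ln^3(2np))$ LMO calls, and*

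$$
\mathbb E[\operatorname{gap}(x^K)]=O\Big(\frac{G\sqrt{p\Theta}\,\ln(2np)}{nK}\Big). \tag{3.1}
$$

**Theorem 3.3.** *Suppose that Assumption 1.1 holds, $\psi$ is $\lambda$-strongly convex, and $1\le K\le p$. Run SCUT with Rule-L and*

$$A_k=k^2,\qquad \beta=\frac{n\lambda}{16G^2},\qquad P_0=0,\qquad V=nK^2\big(4GD+\operatorname{osc}(\psi)\big).$$

*Then it makes $\tilde O(nK)$ evaluations and an expected $\tilde O(Kp^2)$ LMO calls, and*

$$
\mathbb E[\operatorname{gap}(x^K)]=O\Big(\frac{G^2p\ln\rho}{\lambda n^2K^2}\Big). \tag{3.2}
$$

**Corollary 3.4.** *In the settings of Theorems 3.2 and 3.3, an expected gap of at most $\varepsilon$ is attainable with*

$$
\tilde O\Big(n+\frac{G\sqrt{p\Theta}}{\varepsilon}\Big)\qquad\text{and}\qquad\tilde O\Big(n+G\sqrt{\frac p{\lambda\varepsilon}}\Big)
$$

*evaluations, respectively. The expected number of LMO calls is $\tilde O(p^3)$.*

**Table 1.** *Oracle calls for nonsmooth losses in the Euclidean norm, with $G=D=1$ and logarithms omitted.*

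| Method | Loss oracle | Convex | $\lambda$-strongly convex |
|---|---|---|---|
| Stochastic subgradient [19] | subgradient | $1/\varepsilon^2$ | $1/(\lambda\varepsilon)$ |
| Center of gravity [15, 21] | subgradient | $np$ | $np$ |
| Smoothing and acceleration [25] | proximal | $n+\sqrt n/\varepsilon$ | $n+\sqrt{n/(\lambda\varepsilon)}$ |
| Corollary 3.4 | subgradient | $n+\sqrt p/\varepsilon$ | $n+\sqrt{p/(\lambda\varepsilon)}$ |

With $\tilde O(n)$ calls, the first and third methods guarantee accuracy $1/\sqrt n$, whereas SCUT guarantees $\sqrt p/n$. For example, take $n=p^2$ and $\varepsilon=p^{-3/2}$. Both earlier subgradient bounds are $p^3$, the proximal bound is $p^{5/2}$, and ours is $p^2$.

### 3.1. Proofs of results

Under Rule-L, all initial models and cuts in iteration $k$ are $a_kG$-Lipschitz. Their oscillation is therefore at most $4a_kGD$. Since $m_i$ and $\varphi_i$ agree at $x^{k-1}$, we also have $0\le\varphi_i-m_i\le2a_kGD$ on $\mathcal C$. Thus condition (a) holds in both theorems.

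*Proof of Theorem 3.2.* The function $P$ is $P_0$ plus a convex function, so (b1) holds with $\Gamma=G$. Strong convexity along a diameter of $\mathbb B$ forces $\Theta\ge2D^2$. Hence $\rho\le2+4p+3nK\sqrt p$ and $\ln\rho=O(\ln(2np))$. Now (2.1) gives

$$
\mathbb E[\operatorname{gap}(x^K)]\le\frac{G\sqrt{\Theta/p}}{nK}\,(4p+\Lambda+5K),
$$

which implies (3.1). The call counts come from Proposition 2.3. ∎

*Proof of Theorem 3.3.* In iteration $k$, the function $P$ is $nA_k\psi$ plus a convex function. So it is $n\lambda k^2$-strongly convex. With $\Gamma=a_kG\le2kG$ we have $4\beta\Gamma^2\le n\lambda k^2$. Thus (b1) holds, and Proposition 2.3 gives the result. ∎

*Proof of Corollary 3.4.* Choose the smallest $K\ge1$ that makes the relevant bound at most $\varepsilon$. If $K\le p$, we are done.

Otherwise it suffices to use $\tilde O(np)$ evaluations, and the classical center-of-gravity method does so. We check that it works with an LMO. On $\mathcal C$, the available subgradients of $F+\psi$ have dual norm at most $G':=G+\operatorname{osc}(\psi)/D$. Start from $\mathbb B$, and call $\mathrm{Separate}$ at each centroid $y$ with tolerance $\delta':=\min\{D,\varepsilon/(3G')\}$. Cut through $y$, using either the returned vector $u$ or a subgradient $g$ of $F+\psi$ at the returned point $x$. If $g=0$, then $x$ is optimal.

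After $O(p\ln(2D/\delta'))$ cuts, some point $z$ with $\|z-x^\star\|\le\delta'$ has been removed. Only a subgradient cut can remove it. For that cut, $\langle g,z-y\rangle\ge0$, and so

$$\operatorname{gap}(x)\le\langle g,x-x^\star\rangle\le3G'\delta'\le\varepsilon .$$

Return the best evaluated point. ∎

## 4. Convergence Guarantees for Loss Functions with Smooth Second Derivatives

Under Assumption 1.2, a shifted Taylor polynomial gives a much better initial model.

**Definition 4.1 (Rule-Q).** With $x=x^{k-1}$, set

$$
m_i(v):=a_k\Big(f_i(x)+\langle\nabla f_i(x),v-x\rangle+\frac{\gamma_k}2\langle\nabla^2f_i(x)(v-x),v-x\rangle\Big)-\frac{A_k\gamma_k^3\hat LD^3}6 .
$$

**Theorem 4.2.** *Suppose that Assumptions 1.1 and 1.2 hold in an arbitrary norm, with $\hat L>0$, and that $1\le K\le p$. Run SCUT with Rule-Q and*

$$A_k=k^3,\qquad\beta=\frac1{18\hat LD^3},\qquad P_0=0,\qquad V=nK^3(4GD+5LD^2+9\hat LD^3).$$

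*Then it makes $\tilde O(nK)$ evaluations and an expected $\tilde O(Kp^2)$ LMO calls, and*

$$
\mathbb E[\operatorname{gap}(x^K)]\le\frac{18\hat LD^3(\Lambda+5K)}{nK^3}=O\Big(\frac{\hat LD^3\,p\ln\rho}{nK^3}\Big). \tag{4.1}
$$

**Corollary 4.3.** *Under Assumptions 1.1 and 1.2, an expected gap of at most $\varepsilon$ is attainable with*

$$
\tilde O\Big(n+n^{2/3}\Big(\frac{p\hat LD^3}{\varepsilon}\Big)^{1/3}\Big)
$$

*evaluations and an expected $\tilde O(p^3)$ LMO calls.*

Table 2 compares this with other bounds. For the two Euclidean results, we substitute the constants obtained from John's theorem, which multiplies the diameter by $\sqrt p$. We disregard how those methods would handle the constraint.

**Table 2.** *Evaluations for smooth convex losses in an arbitrary norm, with $L=\hat L=D=1$ and logarithms omitted.*

| Method | Evaluations |
|---|---|
| Frank-Wolfe [12] | $n/\varepsilon$ |
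| TUFW [26] | $n/\sqrt\varepsilon$ |
| First-order Euclidean bound [14] | $n+\sqrt{np/\varepsilon}$ |
| Second-order Euclidean bound [27] | $n+n^{5/7}p^{3/7}\varepsilon^{-2/7}$ |
| Corollary 4.3 | $n+n^{2/3}(p/\varepsilon)^{1/3}$ |

Our bound is no larger than that of TUFW whenever $p\le n/\sqrt\varepsilon$. It is no larger than the fourth bound whenever $n\varepsilon\ge p^{-2}$. For smaller $\varepsilon$, both exceed the cutting-plane bound $np$.

### 4.1. Proofs of results

*Proof of Theorem 4.2.* The models are convex because the Hessians are positive semidefinite. For $v\in\mathcal C$, the Taylor error of $f_i$ at $x+\gamma_k(v-x)$ is at most $\hat L\gamma_k^3D^3/6$ in absolute value. Since $\gamma_k\le3/k$,

$$
0\le\varphi_i-m_i\le\tfrac13A_k\gamma_k^3\hat LD^3\le9\hat LD^3=\frac1{2\beta}\quad\text{on }\mathcal C .
$$

This is (b2). Since $\|v-x\|\le3D$ on $\mathbb B$, all initial models and cuts have oscillation at most $a_k(4GD+5LD^2)$. So (a) holds, and Proposition 2.3 applies. ∎

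*Proof of Corollary 4.3.* We may increase $\hat L$ to at least $\varepsilon/(pD^3)$. This adds only $O(n)$ to the bound and keeps $\ln\rho$ logarithmic in the parameters. The argument for Corollary 3.4 then applies, with (4.1) in place of (3.1). ∎

## 5. Lower Bounds

In this section $\mathcal C=[-1,1]^p$ is known and $x^0=0$. As in Assumption 1.1, evaluations take place in $\mathcal C$.

Following [2], call a possibly randomized method *zero-respecting* if its evaluation points and output use only coordinates that have appeared in a nonzero entry of an earlier subgradient or Hessian. Suppose that the LMO returns $-\operatorname{sign}(g)$, with $\operatorname{sign}(0)=0$. Then Frank-Wolfe, TUFW and the usual stochastic and variance-reduced methods are zero-respecting.

So is SCUT, in the $\ell_2$ or $\ell_\infty$ norm, when $\omega$ and $\psi$ are multiples of $\|\cdot\|_2^2$. Indeed, by induction all of its models and sets are invariant under changing the sign of an unseen coordinate. All of its centroids therefore vanish in that coordinate.

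**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge p$, let $K\ge1$ be an integer, and consider a randomized method that makes at most $nK$ evaluations and returns $\hat x\in\mathcal C$. Set $h=1$ if the method is zero-respecting, and $h=K^2\ln(2n)$ otherwise. If $Kh\le cp$, then there are instances of each of the following kinds.*

1. *Assumption 1.1 holds in the Euclidean norm, and*
$$\mathbb E[\operatorname{gap}(\hat x)]\ge c\,\frac{GD\sqrt p}{nK\sqrt h}.$$
2. *Assumption 1.1 holds in the Euclidean norm, $\psi=\frac\lambda2\|\cdot\|_2^2$, and*
$$\mathbb E[\operatorname{gap}(\hat x)]\ge c\,\frac{G^2p}{\lambda n^2K^2h}.$$
3. *Assumptions 1.1 and 1.2 hold in the $\ell_\infty$ norm, and*
$$\mathbb E[\operatorname{gap}(\hat x)]\ge c\,\frac{\hat LD^3p}{nK^3h}.$$

For zero-respecting methods, these bounds match (3.1), (3.2) and (4.1) up to logarithms for all $K\le cp$.

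For arbitrary randomized methods, they match when $K$ is polylogarithmic in $n$. Thus, for $n\ge p\ge\operatorname{polylog}(n)$, the minimax errors with $\tilde O(n)$ evaluations in the three settings are

$$
\tilde\Theta\Big(\frac{GD\sqrt p}{n}\Big),\qquad \tilde\Theta\Big(\frac{G^2p}{\lambda n^2}\Big),\qquad \tilde\Theta\Big(\frac{\hat LD^3p}{n}\Big).
$$

For larger $K$ a gap polynomial in $K$ remains. We have not determined whether querying in unexplored random directions improves our rates in that range.

### 5.1. Proofs of results

The construction hides the links of a chain at random indices, as in [3], and uses many independent chains.

*Proof of Theorem 5.1.* **The instances.** Put $k:=128K$. Let $w:=1$ for a zero-respecting method, and

$$w:=\big\lceil128k^2\ln\big(16k^2(nK+1)\big)\big\rceil$$

otherwise. Then $w=O(h)$, so $p\ge2kw$ if $c$ is small enough. Put $r:=\lfloor p/(2kw)\rfloor$ and $n':=\lfloor n/r\rfloor$. Then

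$$
r\ge\frac p{4kw},\qquad n'\ge2k,\qquad n'\ge\frac n{2r}.
$$

We build $r$ independent chains. Each receives its own $n'$ loss indices and its own $k$ blocks of $w$ coordinates.

Within a chain, draw independent uniform sign vectors $s_1,\dots,s_k\in\{\pm1\}^w$. Let $x_{(j)}$ be the $j$th block of $x$, and set $y_0:=1$ and $y_j(x):=\langle s_j,x_{(j)}\rangle/w$. *Link* $j$ is the convex function

$$
\chi\Big(y_{j-1}(x)-y_j(x)-\frac1{4k}\Big),
$$

where $\chi(t)=t_+$ in parts 1 and 2, and $\chi(t)=t_+^3$ in part 3.

Place the links at distinct, uniformly random indices of their chain. All other losses are zero. When the argument of a link is nonpositive, the oracle returns zeros, exactly as for a zero loss. We have $\min_{\mathcal C}F=0$, attained by taking $x_{(j)}=s_j$ in every chain.

**Links are found in order.** Fix one chain. Let run $j$ be the run of the method, with the same coins, when links $j,\dots,k$ of this chain are replaced by zero.

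Call the chain *good* if, for all $j\le l\le k$, every evaluation point and the output of run $j$ satisfy $|y_l|\le1/(8k)$. For a zero-respecting method the chain is always good. In general, run $j$ is independent of $s_j,\dots,s_k$. Hoeffding's inequality and a union bound then show that the chain fails to be good with probability at most

$$2k^2(nK+1)e^{-w/(128k^2)}\le\tfrac18 .$$

Let $t_j$ be the first time at which run $j$ evaluates the index of link $j$ at a point where the argument of that link is positive. Set $t_j=\infty$ if there is no such time, and set $t_0=0$.

Suppose that the chain is good. Then all links after link $j$ have nonpositive arguments throughout run $j$. Hence the true run and all runs $l>j$ make the same queries as run $j$ through time $t_j$. This has two consequences:

- if $t_k<\infty$, then $t_1<\dots<t_k$;
- if $t_k=\infty$, then the true run equals run $k$, and so $y_k(\hat x)\le1/(8k)$.

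**Finding links takes many evaluations.** Consider the first $\lfloor n'/8\rfloor$ evaluations that run $j$ makes in this chain after time $t_{j-1}$. Call link $j$ *quick* if its index occurs among them.

Condition on the coins, all signs, the other chains and the positions of links $1,\dots,j-1$. This fixes that list of evaluations. The position of link $j$ is still uniform over at least $n'/2$ indices. So link $j$ is quick with probability at most $1/4$. By Markov's inequality, more than $k/2$ links are quick with probability at most $1/2$.

If the chain is good, has at most $k/2$ quick links and has $t_k<\infty$, then the true run spends at least

$$\frac k2\cdot\frac{n'}8\ge\frac{4nK}{r}$$

evaluations on it. At most $r/4$ chains can receive that many. Therefore the expected number of chains with $y_k(\hat x)\le1/(8k)$ is at least

$$r\Big(1-\frac18-\frac12-\frac14\Big)=\frac r8 .$$

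In each such chain, the arguments of the links at $\hat x$ sum to at least $1/2$. By convexity of $\chi$,

$$
\mathbb EF(\hat x)\ge\frac{rk}{8n}\,\chi\Big(\frac1{2k}\Big). \tag{5.1}
$$

By averaging, (5.1) holds for some fixed instance.

**The three bounds.** In part 1, $G=\sqrt{2/w}$ and $D=2\sqrt p$. The right side of (5.1) is $\varepsilon_0:=r/(16n)$, which is of order $p/(nKw)$. This is also the order of $GD\sqrt p/(nK\sqrt w)$.

In part 2, take $\lambda:=\varepsilon_0/p$. Then $\min_{\mathcal C}(F+\psi)\le\varepsilon_0/2$, so the expected gap is at least $\varepsilon_0/2$. Moreover,

$$\frac{G^2p}{\lambda n^2K^2w}=\frac{2p^2}{\varepsilon_0n^2K^2w^2}=O(\varepsilon_0).$$

In part 3, the linear part of each argument has $\ell_1$ norm at most $2$. So the assumptions hold with $D=2$, $G=24$ and $L=\hat L=48$. The right side of (5.1) is $r/(64nk^2)$, which is of order $p/(nK^3w)$.

Since $w=O(h)$, all three claims follow. ∎

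## References

[1] S. Bobkov and M. Ledoux, *From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities*, Geom. Funct. Anal., 2000.

[2] Y. Carmon, J. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 2020.

[3] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, *Thinking inside the ball: Near-optimal minimization of the maximal loss*, COLT, 2021.

[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[5] A. Defazio, J. Domke and T. Caetano, *Finito: A faster, permutable incremental gradient method for big data problems*, ICML, 2014.

[6] N. Doikov and Y. Nesterov, *Contracting proximal methods for smooth convex optimization*, SIAM J. Optim., 2020.

[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, NeurIPS, 2022.

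[8] G. Emiel and C. Sagastizábal, *Incremental-like bundle methods with application to energy planning*, Comput. Optim. Appl., 2010.

[9] S. Gopi, Y. T. Lee and D. Liu, *Private convex optimization via exponential mechanism*, COLT, 2022.

[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[11] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 1960.

[12] M. Jaggi, *Revisiting Frank-Wolfe: Projection-free sparse convex optimization*, ICML, 2013.

[13] A. Kalai and S. Vempala, *Simulated annealing for convex optimization*, Math. Oper. Res., 2006.

[14] G. Lan, Z. Li and Y. Zhou, *A unified variance-reduced accelerated gradient method for convex optimization*, NeurIPS, 2019.

[15] A. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., 1965.

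[16] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 2007.

[17] J. Mairal, *Incremental majorization-minimization optimization with application to large-scale machine learning*, SIAM J. Optim., 2015.

[18] *Logarithmic oracle complexity for convex minimization with linear oracles*, arXiv:2612.41315.

[19] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] Y. Nesterov and A. Nemirovski, *On first-order algorithms for $\ell_1$/nuclear norm minimization*, Acta Numerica, 2013.

[21] D. Newman, *Location of the maximum on unimodal surfaces*, J. ACM, 1965.

[22] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), 1973.

[23] F. John, *Extremum problems with inequalities as subsidiary conditions*, Courant Anniversary Volume, 1948.

[24] A. Tsedenov and D. Kovalev, *An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity*, arXiv:2610.10495.

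[25] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.

[26] Z. Xiong and R. M. Freund, *Using Taylor-approximated gradients to improve the Frank-Wolfe method for empirical risk minimization*, arXiv:2208.13933.

[27] X. Zhang, L. Chen, Z. Li and J. Zhang, *Near-optimal second-order convex finite-sum optimization under individual smoothness*, arXiv:2610.42040.
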